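# How the Choice of Axes Decides the Directional Kernel Stein Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional kernel Stein discrepancy (dKSD) tests of Xu and Matsuda are computed in spherical coordinates, so they depend on a choice of axes. We ask how much of the p-value this choice determines, and answer the question asymptotically for every $d\ge3$ and every smooth positive null density on $\mathcal S^{d-1}$. For $n$ observations from the null, the smallest p-value over all axes is $n^{-(d-2)+o_P(1)}$. If the axes may be turned only by an angle of order $n^{-\beta}$, $\beta<1/2$, it is $n^{-(d-2)(1-2\beta)^2+o_P(1)}$. With axes fixed in advance the tests keep their level, but generic choices give asymptotically independent p-values on the same data. The cause is a coordinate singularity that makes the statistic the squared norm of a log-correlated field.

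## 1 INTRODUCTION

Directions are recorded relative to axes that are fixed by convention. For example, the same astronomical catalogue can be written in equatorial or in galactic coordinates. Xu and Matsuda [16] introduced goodness-of-fit tests for such data that need no normalization constant, by carrying the kernel Stein discrepancy [4, 11] to the sphere. Their Stein operator takes one test function for each spherical angle. Rotating the data and the null model together therefore changes the statistic, even for a rotation-invariant kernel. How small can the p-value be made by rotating the axes?

The use of a chart in this construction has been criticized, and coordinate-free discrepancies are available [2, 13]. However, the size of its effect on the test does not seem to have been studied. Later limit theorems do not determine it. For the Stein kernel $h$, they assume $\mathrm E\,h(x,x')^2<\infty$ [17] or $\mathrm E\,h(x,x)<\infty$ [8], and both conditions fail for dKSD when $d\ge3$.

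The closest mathematical precedents concern maxima of log-correlated fields. These include the Gaussian free field [3], characteristic polynomials of random permutations [5] and the planar Coulomb gas potential [10]. From this literature we borrow Kistler's multiscale second moment method [9]; see also [1]. That self-normalization gives Gaussian tail exponents under barely infinite variance goes back to Shao [14]. Here the field is Hilbert-valued and blows up at every observation, and the quantity to be minimized is a bootstrap tail probability.

We prove the following for $d\ge3$.

- The smallest null p-value over rotations of size $n^{-\beta}$ has the exact exponent $(d-2)(1-2\beta)^2$, for both tests of [16] (Theorem 2). This is the main result.
- With fixed axes, the statistic must be scaled by $n/\log n$, which corrects Theorem 5(1) of [16]. The tests have the right level but only trivial power against $n^{-1/2}$-alternatives, and different axes give independent verdicts (Theorem 1).
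- Averaging the statistic over the axes restores the usual rate (Theorem 3).

**Paper Outline.** Section 2 fixes notation and tools, and Section 3 isolates the singularity. Sections 4, 5 and 6 treat fixed, chosen and averaged axes. Section 7 concludes.

## 2 BACKGROUND

### 2.1 dKSD Tests in a Rotated Frame

Let $d\ge3$. Let $q>0$ be a smooth density with respect to the uniform probability on $\mathcal S^{d-1}$, and let $\mathrm E$ denote expectation under $q$. Fix a smooth kernel $k$ with $k(x,x)>0$, such as $\exp(\kappa x^\top x')$. Write $\mathcal H$ for its RKHS and $k_x=k(x,\cdot)$. The map $x\mapsto k_x$ is smooth, so the unit ball of $\mathcal H$ is bounded in every $C^m$.

A *frame* is a matrix $R=(e_1,\dots,e_d)\in SO(d)$. We compare frames in operator norm. Put $y_i=e_i^\top x$ and $r_i=(y_i^2+\dots+y_d^2)^{1/2}$. The spherical angles in the frame $R$ satisfy $\cot\theta^i=y_i/r_{i+1}$ for $i\le d-2$. The Stein operator of [16] is

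$$\mathcal A_Ru=\sum_{i=1}^{d-1}\Big(\frac{\partial u_i}{\partial\theta^i}+u_i\frac{\partial\log q}{\partial\theta^i}\Big)+\sum_{i=1}^{d-2}(d-1-i)\,u_i\cot\theta^i .\tag{1}$$

The first sum is bounded by $C\|u\|_{C^1}$. Define $\xi_R(x)\in\mathcal H^{d-1}$ by $\langle\xi_R(x),u\rangle=\mathcal A_Ru(x)$. Stein's identity says that $\mathrm E\xi_R=0$, and the Stein kernel is $h_R(x,x')=\langle\xi_R(x),\xi_R(x')\rangle$.

For an i.i.d. sample $x_1,\dots,x_n$ and independent multipliers $W_j$, set

$$S_R=\frac1{\sqrt n}\sum_j\xi_R(x_j),\qquad S_R^*=\frac1{\sqrt n}\sum_jW_j\xi_R(x_j),\qquad \hat C_R=\frac1n\sum_j\xi_R(x_j)^{\otimes2}.$$

The U-statistic is given by $(n-1)\,\mathrm{dKSD}_u^2=\|S_R\|^2-\operatorname{tr}\hat C_R$. Both tests of [16] have an exact bootstrap p-value of the form

$$\pi_n(R)={\Pr}^*\big(\|S_R^*\|^2\ge T_R\big),$$

where $\Pr^*$ is probability given the data.

- In the wild bootstrap test, the $W_j$ are uniform signs and $T_R=\|S_R\|^2$.
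- In the spectral test, the $W_j$ are standard Gaussian and $T_R=(n\|S_R\|^2-\operatorname{tr}\hat C_R)/(n-1)$. Here the eigenvalues of the Gram matrix are divided by $n$, as in [17, Eq. (12)].

Frames in which (1) is undefined at an observation are always excluded.

### 2.2 Probabilistic Tools

Put $L=\log n$ and $\mathbb Gf=n^{-1/2}\sum_j(f(x_j)-\mathrm Ef)$. Constants $c,C$ and error terms are uniform over frames and unit vectors. "With high probability" means with probability tending to one. In (B), (U) and (T), the sample comes from $q$, and each $f$ satisfies $\mathrm E\|f\|^2\le v$ and $\|f\|\le m\sqrt n$.

**(B)** Bernstein's inequality in Hilbert space [12] states that $\Pr(\|\mathbb Gf\|>\sqrt{2vt}+2mt)\le2e^{-t}$.

**(U)** Suppose $f$ is indexed by one or two frames and is $Cn^2$-Lipschitz in them for the supremum norm. Applying (B) with $t=CL$ on an $n^{-10}$-net shows that, with high probability, every member of the family satisfies
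$$\|\mathbb Gf\|\le C(\sqrt{vL}+mL)+n^{-1}.$$

**(T)** Let $Y=\max_f|\mathbb Gf|$ over a finite class of real functions. Talagrand's inequality [15] gives
$$\Pr(|Y-\mathrm EY|\ge t)\le C\exp\{-ct^2/(v+m\,\mathrm EY+mt)\}.$$

**(M)** Consider sums of independent centered vectors in a fixed dimension. Suppose the summands are bounded by $o(1)$ and the total covariance is $L(\sigma^2I+o(1))$. For $\mu>0$, the probability that $l$ given coordinates are all at least $\mu L$ is $n^{-l\mu^2/(2\sigma^2)+o(1)}$.

Statement (M) is the Gärtner–Ellis theorem [6, Theorem 2.3.6], since the log-Laplace transform at $t$, divided by $L$, tends to $\sigma^2\|t\|^2/2$. It applies to every sequence of such sums, so it is uniform whenever its hypotheses are.

## 3 SINGULARITY OF STEIN'S OPERATOR ON $\mathcal S^{d-1}$

### 3.1 Logarithmic Covariance

Let $P_R$ be the projection onto $\operatorname{span}(e_{d-1},e_d)$. Write $\rho=\rho_R=r_{d-1}=\|P_Rx\|$ and $r=r_{d-2}\ge\rho$. The *singular set* $\Sigma_R=\{\rho_R=0\}$ is a great sphere of codimension two, with uniform probability $\sigma_R$. For $d=3$ it consists of the two poles.

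Write $\xi_R=\zeta_R+\eta_R$, where $\zeta_R(x)$ has component $d-2$ equal to $y_{d-2}k_x/\rho$ and all other components zero. By (1),

$$\|\zeta_R\|\le C/\rho,\qquad\|\eta_R\|\le C/r,$$

and the derivatives of both with respect to $R$ are at most $C/\rho^2$. Define an operator acting on component $d-2$ of $\mathcal H^{d-1}$ by

$$\Gamma_R=\frac{d-2}2\int_{\Sigma_R}(e_{d-2}^\top z)^2\,q(z)\,k_z\otimes k_z\,d\sigma_R(z).$$

It is positive, nonzero, trace class and continuous in $R$. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 1.** *Let $0<a<b\le1$.*

*(a) We have $\Pr(\rho\le b)\le Cb^2$, $\Pr(r\le b)\le Cb^3$ and*
$$\mathrm E[\rho^{-1};\rho\le b]\le Cb,\qquad \mathrm E[\rho^{-1};r\le b]\le Cb^2,\qquad \mathrm E[\rho^{-1}r^{-1};\rho\le b]\le C\sqrt b.$$

*(b) We have $\mathrm E[\rho^{-2};a<\rho\le b]\le C\log(2b/a)$ and*
$$\big\|\mathrm E[\zeta_R^{\otimes2};a<\rho\le b]-2\log(b/a)\,\Gamma_R\big\|_1\le Cb.$$

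*(c) If $\Delta=\|P_R-P_{R'}\|>0$, then*
$$\mathrm E[\rho_R^{-1}\rho_{R'}^{-1};\min(\rho_R,\rho_{R'})\le b]\le C\log(2+b/\Delta).$$

*Proof.* Under the uniform law, $x=\sqrt{1-\rho^2}\,z+\rho\omega$ with independent $z,\omega,\rho$. Here $z\sim\sigma_R$, $\omega$ is uniform on the unit circle in the range of $P_R$, and $\rho$ has density $(d-2)\rho(1-\rho^2)^{(d-4)/2}$. This gives the bounds involving $\rho$ alone. Since $x=z+O(\rho)$, it also gives (b).

Similarly, $(y_{d-2},y_{d-1},y_d)$ is $r$ times an independent uniform point of $\mathcal S^2$, and $\Pr(r\le b)\le Cb^3$. This gives the bound on $\mathrm E[\rho^{-1};r\le b]$. The last bound in (a) follows from $r\ge(\rho|y_{d-2}|)^{1/2}$ and the integrability of $|e_{d-2}^\top z|^{-1/2}$.

For (c), write $\rho'=\rho_{R'}$. By symmetry we may restrict to $\rho'\le\rho$. The region $\rho'>1/2$ then contributes at most 4. Since $\|P_R(I-P_{R'})\|=\Delta$, there is $e\in\Sigma_{R'}$ with $\|P_Rz\|\ge\Delta|e^\top z|$ on $\Sigma_{R'}$. Decomposing $x$ relative to $R'$, we get $\rho\ge\Delta|e^\top z|/2-\rho'$ for $\rho'\le1/2$. Hence $\rho\ge(\rho'+\Delta|e^\top z|)/8$. Integration in $\rho'$ leaves
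$$C\int\log\Big(1+\frac b{\Delta|e^\top z|}\Big)d\sigma_{R'}(z)\le C\log(2+b/\Delta).\qquad\square$$

By (a) and (b), $\mathrm E[\xi_R^{\otimes2};\rho>a]=2\log(1/a)\Gamma_R+O(1)$. Taking the trace and the Hilbert–Schmidt norm shows that $\mathrm E\,h_R(x,x)=\mathrm E\,h_R(x,x')^2=\infty$.

### 3.2 Truncation

From now on,
$$a=L^{1/4}n^{-1/2},\qquad a'=n^{-2/5},\qquad b_*=Ln^{-1/2},\qquad\chi(t)=\min\{1,(t-1)_+\}.$$
Define
$$\bar\zeta_R=\chi(\rho/a)\zeta_R,\qquad\bar\eta_R=\chi(\rho/a)\chi(r/a')\eta_R,\qquad\bar\xi_R=\bar\zeta_R+\bar\eta_R .$$
Then $\|\bar\xi_R\|\le C\sqrt nL^{-1/4}$ and $\|\bar\eta_R\|\le Cn^{2/5}$. The $R$-derivatives of these functions are at most $C\rho^{-2}\mathbf 1\{\rho\ge a\}$. Let $\bar S_R,\bar S_R^*,\bar C_R$ be $S_R,S_R^*,\hat C_R$ with $\bar\xi_R$ in place of $\xi_R$.

Truncation affects only the indices in
$$N_R=\{j:\rho(x_j)\le2a\ \text{ or }\ r(x_j)\le2a'\}.$$
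Put $D_R=n^{-1/2}\sum_{j\in N_R}\rho(x_j)^{-1}$. Lemma 1 and $\mathrm E\xi_R=0$ give

$$\mathrm ED_R\le CL^{1/4},\qquad\|\bar S_R-\mathbb G\bar\xi_R\|\le CL^{1/4},\qquad\|\mathrm E\bar\xi_R^{\otimes2}-L\Gamma_R\|_1\le C\log L.\tag{2}$$

**Lemma 2.** *Under the null, with high probability the following hold for all frames.*

*(a) $|N_R|\le CL/\log L$, and at most $CL^2$ observations have $\rho_R\le2b_*$.*

*(b) $\|\bar S_R\|\le CL$, and $\|\bar S_R-\bar S_{R'}\|\le CL^{3/4}$ whenever $\|R-R'\|\le b_*$.*

*(c) The Hilbert–Schmidt norm and the trace of $\bar C_R-L\Gamma_R$ are $O(L^{3/4})$.*

*Proof.* For (a), enlarge the radii by a factor $3/2$ and pass to an $n^{-10}$-net of frames. The counts are binomial with means $O(\sqrt L)$ and $O(L^2)$. A binomial variable with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. For large $C$ this beats the size of the net.

For (b), apply (U) with $m=CL^{-1/4}$ and use (2). For $\bar\xi_R$ we take $v=CL$. For the difference we can take $v=C\log L$. Indeed, the region $\rho_R\le2b_*$ contributes $O(\log L)$, and elsewhere the difference is at most $Cb_*/\rho_R^2$.

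For (c), apply (U) to $n^{-1/2}\bar\xi_R^{\otimes2}$ and to its trace, with $m=CL^{-1/2}$ and $v=CL^{1/2}$, and use (2). $\square$

## 4 TESTING IN FIXED FRAMES

Let $G_R$ be a centered Gaussian vector with covariance $\Gamma_R$. Let $F_R$ be the distribution function of $\|G_R\|^2$, which is continuous.

**Theorem 1.** *Let the sample have density $q(1+\epsilon_n\ell)$, where $\ell$ is bounded, $\mathrm E\ell=0$ and $\epsilon_n\sqrt{n/\log n}\to t\in[0,\infty)$. Put $g_R=\mathrm E[\ell\xi_R]$. For either test,*

$$\frac n{\log n}\mathrm{dKSD}_u^2\overset d\to\|G_R+tg_R\|^2-\operatorname{tr}\Gamma_R,\qquad\pi_n(R)\overset d\to1-F_R(\|G_R+tg_R\|^2).$$

*The convergence is joint over finitely many frames with distinct singular sets, with independent $G_R$. If $t=0$, the limiting p-values are independent and uniform, and the Haar measure of $\{R:\pi_n(R)\le\alpha\}$ tends to $\alpha$ in probability.*

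*Proof.* The change of density preserves the upper bounds of Section 3 and changes $\mathrm E\bar\xi_R^{\otimes2}$ by $O(\epsilon_nL)=o(1)$. Thus Lemma 2(c) remains valid.

Both $\|S_R-\bar S_R\|$ and $\mathrm E^*\|S_R^*-\bar S_R^*\|$ are at most $CD_R=O_P(L^{1/4})$. Also $\|\hat C_R-\bar C_R\|_1\le CD_R^2=o_P(L)$. We may therefore use the truncated quantities.

The mean of $\bar S_R/\sqrt L$ tends to $tg_R$, its covariance tends to $\Gamma_R$ in trace norm, and its summands tend to zero uniformly. By Lemma 1(c), cross-covariances between the given frames are $O(1/L)$. Lindeberg's theorem gives joint convergence of finite-dimensional projections. Convergence of the covariances in trace norm gives tightness.

For positive operators, Hilbert–Schmidt convergence together with convergence of traces implies convergence in trace norm. So $\bar C_R/L\to\Gamma_R$ in trace norm, in probability. The preceding argument, applied conditionally, shows that the law of $\bar S_R^*/\sqrt L$ tends to that of $G_R$ in probability. For Gaussian multipliers this is immediate. Since $T_R=\|S_R\|^2+o_P(L)$, the limits follow.

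Finally, almost every pair of frames has distinct singular sets. When $t=0$, dominated convergence shows that the Haar measure in the statement has first and second moments tending to $\alpha$ and $\alpha^2$. $\square$

For example, take the uniform null on $\mathcal S^2$ and $k=\exp(\kappa x^\top x')$. Then
$$\frac n{\log n}\mathrm{dKSD}_u^2\overset d\to\frac{\cosh\kappa}2(Z_1^2-1)+\frac{\sinh\kappa}2(Z_2^2-1),$$
with independent standard Gaussian $Z_1,Z_2$. In general, the case $t=0$ includes $\epsilon_n=n^{-1/2}$, where the power tends to the level.

## 5 TESTING IN A CHOSEN FRAME

We now let the frame depend on the data. Fix $R_0$ and $0\le\beta<1/2$, and put
$$\mathcal B_n=\{R:\|R-R_0\|\le2n^{-\beta}\},\qquad\tau=1-2\beta,\qquad c_\beta=(d-2)\tau^2 .$$
For $\beta=0$, the set $\mathcal B_n$ contains all frames.

**Theorem 2.** *Under the null hypothesis, for either test,*
$$\frac{\log\inf_{R\in\mathcal B_n}\pi_n(R)}{\log n}\longrightarrow-(d-2)(1-2\beta)^2\quad\text{in probability}.$$

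In particular, with high probability some rotation of size $O(n^{-0.49})$ makes the test reject a true null, at any fixed level. The exponent depends on neither $q$ nor $k$.

The square has the following explanation. At resolution $n^{-1/2}$, the set $\mathcal B_n$ offers about $n^{(d-2)\tau}$ singular sets. They share all scales coarser than $n^{-\beta}$, so only a fraction $\tau$ of the variance can be exploited. Section 5.1 proves the upper bound on the infimum. Sections 5.2 and 5.3 prove the lower bound.

### 5.1 Finding a Frame with a Small p-value

We may assume $\beta>0$, since the case $\beta=0$ follows by letting $\beta\downarrow0$. Let $\lambda$ be the top eigenvalue of $\Gamma_{R_0}$, with unit eigenvector $\phi$. Fix a small $\epsilon>0$.

**Step 1: second moment.** Fix a large integer $M$. The constants $C$ below do not depend on it. Put
$$b_l=n^{-\beta-l\tau/(2M)},\qquad\nu=(d-2)\tau/M,\qquad\mu=\sqrt{2c_\beta\lambda}/M .$$
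The projections $P_R$ form a manifold of dimension $2(d-2)$. We can therefore choose a set $\mathcal T$ of frames within $n^{-\beta}$ of $R_0$, with $b_{M-1}$-separated projections and $|\mathcal T|\asymp n^{(M-1)\nu}$. For $1\le l\le M-1$, let
$$Y_l(R)=\mathbb G\big[\langle\zeta_R,\phi\rangle\mathbf 1\{b_l<\rho_R\le b_{l-1}\}\big].$$
The summands are $O(n^{-\tau/(2M)})$. By Lemma 1, the variances are $(\lambda\tau/M+o(1))L$, and different layers of one frame have covariance $O(1)$. Let $E_R$ be the event that $Y_l(R)\ge\mu L$ for all $l$. Since $\mu^2M/(2\lambda\tau)=\nu$, (M) gives
$$\Pr(E_R)=n^{-(M-1)\nu+o(1)}.$$

For $R\ne R'$ in $\mathcal T$, let $l\ge1$ be the least index with $\|P_R-P_{R'}\|\ge b_l$. Given $R$ and $l$, packing allows at most $Cn^{(M-l)\nu}$ such $R'$. By Lemma 1(c), each $Y_{l'}(R')$ with $l'>l$ has covariance $O(1)$ with every layer of $R$. Keeping only these layers of $R'$, (M) gives
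$$\Pr(E_R\cap E_{R'})\le n^{-(M-1)\nu-(M-1-l)\nu+o(1)}.$$
Thus $Z=\sum_{R\in\mathcal T}\mathbf 1_{E_R}$ has $\mathrm EZ=n^{o(1)}$ and $\mathrm EZ^2\le n^{\nu+o(1)}$. Hence $\Pr(Z>0)\ge n^{-\nu-o(1)}$.

**Step 2: concentration.** Let $Y=\max_{R\in\mathcal T}|\sum_lY_l(R)|$. Here $v\le CL$ and $m=o(1)$, and (B) gives $\mathrm EY\le CL$. By (T), for a suitable $C$ and all large $n$,
$$\Pr(|Y-\mathrm EY|\ge C\sqrt\nu L)\le n^{-2\nu}.$$
Step 1 then forces $\mathrm EY\ge((M-1)\mu-C\sqrt\nu)L$. So, with high probability,
$$Y\ge\big(\sqrt{2c_\beta\lambda}-CM^{-1/2}\big)L.$$

Consider the remainder
$$f_R=\bar\xi_R-\zeta_R\mathbf 1\{b_{M-1}<\rho_R\le b_0\}-\zeta_{R_0}\mathbf 1\{\rho_{R_0}>b_0\}.$$
It has three parts. The part of $\bar\zeta_R$ on $\rho_R\le b_{M-1}$ has second moment at most $CL/M$. The part $\bar\eta_R$ has second moment $O(1)$. The third part is $\zeta_R\mathbf 1\{\rho_R>b_0\}-\zeta_{R_0}\mathbf 1\{\rho_{R_0}>b_0\}$. It is at most $C/b_0$ on $\rho_{R_0}\le3b_0$ and $Cb_0/\rho_{R_0}^2$ elsewhere, so its second moment is also $O(1)$.

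By (B), $\max_{R\in\mathcal T}\|\mathbb Gf_R\|\le CLM^{-1/2}$ with high probability. The single term $\mathbb G[\zeta_{R_0}\mathbf 1\{\rho_{R_0}>b_0\}]$ is $O_P(\sqrt L)$. Taking $M$ large, we obtain with high probability a frame $R_1\in\mathcal T$ with
$$\|\bar S_{R_1}\|\ge(\sqrt{2c_\beta\lambda}-\epsilon)L .$$

**Step 3: avoiding the observations.** Let $Q$ be a Haar rotation conditioned on $\|Q-I\|\le b_*$. For each $x$, the point $Q^\top x$ lies within $b_*$ of $x$ and has density at most $Cb_*^{-(d-1)}$. For $\delta\le1$, the event $\rho_{QR_1}(x)\le\delta/\sqrt n$ therefore has probability at most $C\delta^2/L^2$.

By Lemma 2(a), this event is possible for at most $CL^2$ observations. For a small constant $\delta$, some $R=QR_1\in\mathcal B_n$ thus has $\rho_R(x_j)>\delta/\sqrt n$ for all $j$. In this frame, $\|S_R-\bar S_R\|$ and $\|\hat C_R-\bar C_R\|_1$ are $O(|N_R|)=o(L)$. Lemma 2 now gives
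$$T_R\ge(\sqrt{2c_\beta\lambda}-2\epsilon)^2L^2,\qquad\|\hat C_R\|\le(\lambda+o(1))L,\qquad\operatorname{tr}\hat C_R\le CL .$$

Both kinds of multiplier satisfy $\mathrm Ee^{sW}\le e^{s^2/2}$. Writing $e^{t\|S_R^*\|^2}$ as a Gaussian average of exponentials of linear forms gives
$$\mathrm E^*e^{t\|S_R^*\|^2}\le\det(I-2t\hat C_R)^{-1/2}.$$
For $t=(1-\epsilon)/(2\lambda L)$, the right side is at most a constant $C_\epsilon$. Hence $\pi_n(R)\le C_\epsilon e^{-tT_R}$. Letting $\epsilon\downarrow0$ proves the upper bound. $\square$

### 5.2 Uniform Bounds for Projections

The lower bound must cover frames whose singular set nearly meets several observations. There $S_R$ can be arbitrarily large, and it can point in a direction that $\Gamma_R$ annihilates. We therefore need estimates relative to the variance in each direction.

For a unit vector $u\in\mathcal H^{d-1}$, put
$$s^2=s(R,u)^2=\mathrm E\langle\bar\xi_R,u\rangle^2,\qquad\gamma^2=\langle\Gamma_Ru,u\rangle,\qquad X_j=n^{-1/2}\langle\xi_R(x_j),u\rangle .$$
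Integrating only over $2a<\rho\le L^{-10}$ and using Lemma 1(a,b), we get
$$s^2\ge(1-o(1))L\gamma^2-CL^{-5}.\tag{3}$$

**Lemma 3.** *Fix $s_0,\epsilon>0$. With high probability, for all $R\in\mathcal B_n$ and all unit $u$ with $s\ge s_0$,*
$$\max_{j\notin N_R}|X_j|\le CsL^{-5/8},\qquad\sum_{j\notin N_R}X_j^2\ge(1-\epsilon)s^2,\qquad\sum_{j\notin N_R}X_j\le(\sqrt{2c_\beta}+\epsilon)s\sqrt L .$$

*Proof.* **Size of the summands.** The function $w(z)=(e_{d-2}^\top z)u_{d-2}(z)$ on $\Sigma_R$ is bounded in every $C^m$. By (3), $\|w\|_{L^2}\le C\gamma\le Cs/\sqrt L$. Sobolev embedding and interpolation give
$$\|w\|_\infty\le C\|w\|_{L^2}^{3/4}\le CsL^{-3/8}.$$
Since $\langle\zeta_R,u\rangle=w(z)/\rho+O(1)$, it follows that
$$|\langle\bar\zeta_R,u\rangle|+|\langle\bar\eta_R,u\rangle|\le C\sqrt n\,sL^{-5/8}.\tag{4}$$
This proves the first claim. Because $|N_R|\le L$, it also lets us replace the two sums by $\langle\bar C_Ru,u\rangle$ and $\langle\bar S_R,u\rangle$. The errors are $o(s^2)$ and $o(s\sqrt L)$.

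**Discretizing $u$.** Consider the vectors whose components are $L^2$-orthogonal to all spherical harmonics of degree at most $L^{1/(2d)}$. Let $\Pi$ be the orthogonal projection of $\mathcal H^{d-1}$ with this kernel. Its rank is $O(\sqrt L)$. By smoothness, unit vectors in $\ker\Pi$ have $C^1$ norm $O(L^{-3})$.

Thus $L^3(I-\Pi)\xi_R$ and its truncation are bounded by $C/\rho$. The proof of Lemma 2 gives, uniformly with high probability,
$$\|(I-\Pi)\bar S_R\|\le CL^{-2},\qquad\operatorname{tr}\big[(I-\Pi)\bar C_R\big]\le CL^{-5}.$$

Choose a set $\mathcal U$ of unit vectors whose images form an $L^{-3}$-net of the image of the unit sphere under $\Pi$, with $\log|\mathcal U|=O(\sqrt L\log L)$. Replacing $u$ by its representative changes each of $s$, $\langle\bar S_R,u\rangle$ and $\langle\bar C_Ru,u\rangle^{1/2}$ by $o(1)$. After halving $s_0$, we may assume $u\in\mathcal U$.

**Sum of squares.** Apply (B) to $n^{-1/2}\langle\bar\xi_R,u\rangle^2$. By (4), we may take $m=Cs^2L^{-5/4}$ and $v=Cs^4L^{-5/4}$. A union bound over $\mathcal U$ and an $n^{-10}$-net of frames gives
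$$\langle\bar C_Ru,u\rangle=s^2(1+O(L^{-1/8})).$$

**Sum.** By (2), it suffices to bound $\mathbb G\langle\bar\xi_R,u\rangle$. Put $b=n^{-\beta}L^{-10}$ and $\psi=\chi(\rho_R/b)$, and split
$$\bar\xi_R=(1-\psi)\bar\eta_R+f_R^{\rm out}+f_R^{\rm in},\qquad f_R^{\rm out}=\psi\bar\xi_R,\qquad f_R^{\rm in}=(1-\psi)\bar\zeta_R .$$
The first term has $v\le CL^{-5}$ and $m\le Cn^{-1/10}$. By (U), it contributes $o(1)$.

We approximate the other two terms on separate nets of $\mathcal B_n$.

- For $f^{\rm out}$, use precision $bL^{-10}$. This takes $L^{O(1)}$ frames.
- The function $f^{\rm in}_R$ depends only on $P_R$ and $e_{d-2}$. Approximate these to within $aL^{-10}$ and $L^{-10}$ respectively. This takes $n^{(d-2)\tau+o(1)}$ frames.

In both cases the pointwise error is at most $CL^{-10}\rho^{-1}\mathbf 1\{\rho>a/2\}$. By (U), its empirical process is uniformly $o(1)$. Its $L^2$ norm is $o(1)$, and it is negligible in (4).

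It remains to apply (B) at the net points, for $u\in\mathcal U$, with $m=CsL^{-5/8}$. For $f^{\rm out}$, we have $v\le(1+o(1))s^2$, and $t=L^{2/3}$ suffices for the union bound. Its contribution is $O(sL^{1/3})$.

For $f^{\rm in}$, Lemma 1(b) and (3) give
$$v\le2\log(2b/a)\gamma^2+o(1)\le(\tau+o(1))s^2 .$$
The union bound requires $t=((d-2)\tau+o(1))L$. The contribution is at most
$$\sqrt{2vt}+2mt\le(\sqrt{2c_\beta}+o(1))s\sqrt L.\qquad\square$$

The next lemma lets us verify the hypothesis $s\ge s_0$. Define
$$\Lambda(R,u)=\max_{i\le d-2}\ \max_{x:\,r_{i+1}(x)=0}|u_i(x)| .$$

**Lemma 4.** *For each $c>0$ there is $s_0>0$ such that, for all large $n$, all frames $R$ and all unit $u$, the inequality $\Lambda(R,u)\ge c$ implies $s(R,u)\ge s_0$.*

*Proof.* Otherwise there are $R_n,u_n$, along a subsequence, with $\Lambda\ge c$ and $s\to0$. By compactness and Arzelà–Ascoli, we may assume that $R_n\to R$ and that $u_n\to u$ in $C^1$. Then $\Lambda(R,u)\ge c$. Fatou's lemma and continuity give $\mathcal A_Ru=0$ off $\Sigma_R$.

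Let $\theta^i$ tend to $0$ or $\pi$, with the other angles fixed in their open ranges. All terms of (1) other than the multiple of $u_i\cot\theta^i$ stay bounded, so $u_i$ vanishes at the limit point. These points are dense in $\{r_{i+1}=0\}$. Hence $\Lambda(R,u)=0$, a contradiction. $\square$

### 5.3 No Frame Gives a Smaller Exponent

Fix $\epsilon>0$ and work on the events of Lemmas 2 and 3, with $s_0$ as determined below. Take any $R\in\mathcal B_n$ and drop the subscript $R$.

Let $\kappa_n=1$ for signs and $\kappa_n=\sqrt{n/(n-1)}$ for Gaussian multipliers. Then $T\le\kappa_n^2\|S\|^2$, and $\Pr(W_j\ge\kappa_n)\ge1/10$ for large $n$. For a unit vector $u$, require $W_jX_j\ge\kappa_n|X_j|$ for every $j\in N$. Since $\|S^*\|\ge\langle S^*,u\rangle$, this gives

$$\pi_n(R)\ge10^{-|N|}\,{\Pr}^*\Big(\sum_{j\notin N}W_jX_j\ge\kappa_n\Big(\|S\|-\sum_{j\in N}|X_j|\Big)\Big).\tag{5}$$

The prefactor is $n^{-o(1)}$. If some $u$ has $\sum_{j\in N}|X_j|\ge\|S\|$, symmetry gives $\pi_n(R)\ge n^{-o(1)}$, which suffices. So assume that

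$$\sum_{j\in N}|X_j|<\|S\|\quad\text{for every unit }u.\tag{6}$$

We claim that some unit $u$ satisfies

$$s\ge s_0\qquad\text{and}\qquad\|S\|-\langle S,u\rangle\le\epsilon s\sqrt L.\tag{7}$$

By Lemma 2(a,b), there is a constant $K$ with $\|n^{-1/2}\sum_{j\notin N}\xi(x_j)\|\le KL/2$. We distinguish two cases.

**Case $\|S\|\le KL$.** Take a unit top eigenvector $\phi$ of $\Gamma_R$ with $\langle S,\phi\rangle\ge0$. Let $u$ be the normalization of $S/\|S\|+\delta\phi$, where $0<\delta<1$. Then $\langle u,\phi\rangle\ge\delta/2$, so (3) gives $s\ge c\delta\sqrt L$. Also $\|S\|-\langle S,u\rangle\le\delta^2KL$. A small constant $\delta$ gives (7).

**Case $\|S\|>KL$.** For $i\le d-2$, put
$$t_{ij}=n^{-1/2}(d-1-i)\cot\theta^i(x_j),\qquad A=\sum_{j\in N}\sum_i|t_{ij}| .$$
By (1), $X_j=\sum_it_{ij}u_i(x_j)+O(n^{-1/2})$.

Since $k(x,x)>0$, compactness provides finitely many unit vectors $f\in\mathcal H$ with $\sum_f|f(x)|\ge c$ everywhere. Apply (6) with each $f$ placed in each component $i$, and add the inequalities. This gives $A\le C\|S\|$.

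Now take $u=S/\|S\|$. Each $u_i$ is Lipschitz, $|\cot\theta^i|\le1/r_{i+1}$, and $x$ is within $Cr_{i+1}(x)$ of $\{r_{i+1}=0\}$. Hence
$$|t_{ij}u_i(x_j)|\le|t_{ij}|\Lambda(R,u)+Cn^{-1/2}.$$
By the choice of $K$,
$$\|S\|/2\le\sum_{j\in N}X_j\le A\,\Lambda(R,u)+o(1).$$
So $\Lambda(R,u)\ge c$. Lemma 4 provides $s_0$, and (7) holds.

With $u$ as in (7), Lemma 3 bounds the threshold in (5) by $\kappa_n(\sqrt{2c_\beta}+2\epsilon)s\sqrt L$. It also shows that the sum in (5) has conditional variance at least $(1-\epsilon)s^2$. After rescaling that variance to $L$, the coefficients are $O(L^{-1/8})$. Apply (M) for signs, or the Gaussian tail estimate for Gaussian multipliers. Uniformly over $\mathcal B_n$,
$$\frac{\log\pi_n(R)}L\ge-\frac{(\sqrt{2c_\beta}+2\epsilon)^2}{2(1-\epsilon)}-o(1).$$
Letting $\epsilon\downarrow0$ completes the proof of Theorem 2. $\square$

## 6 AVERAGING OVER FRAMES

The dominant noise is asymptotically independent from frame to frame, which suggests averaging it out. Let $h^{\rm av}=\int h_R\,dR$, with $dR$ the Haar probability. Let $U_n$ be the U-statistic with this kernel. It involves no choice of axes and no normalization constant.

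**Theorem 3.** *The kernel $h^{\rm av}$ is square integrable, degenerate and positive semidefinite on $L^2(q)$. Let $\lambda_j$ be its eigenvalues, with orthonormal eigenfunctions $\varphi_j$. If the sample has density $q(1+n^{-1/2}\ell)$, with $\ell$ bounded and $\mathrm E\ell=0$, then*
$$nU_n\overset d\to\sum_j\lambda_j\big((Z_j+\mathrm E[\ell\varphi_j])^2-1\big),$$
*with independent standard Gaussian $Z_j$. If $k$ is universal and $\ell\ne0$ is smooth, then $\sum_j\lambda_j(\mathrm E[\ell\varphi_j])^2>0$.*

*Proof.* We have $|h_R(x,x')|\le C/(\rho_R(x)\rho_R(x'))$. Fubini's theorem and Lemma 1(c) give
$$\mathrm E\,h^{\rm av}(x,x')^2\le C\iint\log^2\big(2+\|P_R-P_{R'}\|^{-1}\big)\,dR\,dR'<\infty .$$
Stein's identity gives degeneracy. For bounded $\ell$, the quadratic form of $h^{\rm av}$ equals $\int\|\mathrm E[\ell\xi_R]\|^2dR\ge0$. The stated limit holds for every square-integrable degenerate kernel, by Gregory [7, Theorem 2.1].

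For smooth $\ell$, integration by parts shows that component $i$ of $\mathrm E[\ell\xi_R]$ is $-\mathrm E[k_x\,\partial\ell/\partial\theta^i]$. If all components vanish, universality forces $\ell$ to be constant, and hence zero. $\square$

## 7 CONCLUSION

For $d\ge3$, the dKSD tests have the correct asymptotic level when the axes are fixed before seeing the data. Near the null, however, their verdict is governed by the observations close to the coordinate singularity. A free choice of axes lowers the p-value to $n^{-(d-2)+o_P(1)}$, and Theorem 2 gives the exact exponent for shrinking rotations as well. Averaging over the axes removes this dependence and recovers sensitivity at the scale $n^{-1/2}$.

These results concern a fixed kernel, and their asymptotic parameter is $\log n$. They do not quantify the effect at moderate sample sizes. We have also not determined the lower-order factors in Theorem 2.
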